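# Variance Reduction without Bias in Regularized System Identification with Random Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization is usually explained as a trade of bias for variance. We show that a random input allows the variance to be reduced with no bias at all. We study finite impulse response models of order $n$ with white Gaussian noise of unknown variance. The input is filtered white noise of known law, whose innovations have a bounded density and all moments. Expectations are taken over both noise and input.

For every large sample size $N$, an unbiased estimator whose covariance matrix is strictly smaller than that of least squares, for every system, exists if and only if $n\ge3$. Asymptotically, the reduction cannot exceed the second order term of the least squares covariance. For $n\ge6$, a fixed fraction of this term can be removed in all directions, for systems whose input-output cross-covariance vanishes at the last six lags. For $n\le5$, no system admits such a reduction.

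If the input spectrum is positive, $n$ is large and $N$ is large depending on $n$, the relative reduction can be made at least $cn/N$ for systems whose cross-covariance vanishes on the last half of the lags. This order is optimal, and $c$ does not depend on the input filter. With many independent, identically filtered Gaussian inputs, a closed-form estimator removes nearly the whole second order term at a nominal system.

## I. Introduction

Kernel-based regularization is now a standard way to estimate impulse responses [1]. Its basic justification is a matrix inequality: with a suitable kernel, the mean square error (MSE) matrix is smaller than that of least squares (LS) [2], [3]. Such an inequality covers every coefficient, every point of the frequency response and every quadratic loss at once. However, the suitable kernel depends on the unknown system.

To describe what survives when the kernel is tuned from data, Ju, Mu, Ljung and Chen [4] derived high order expansions of the LS and empirical Bayes (EB) estimators for filtered white noise inputs. Later work studies the scalar MSE, finds systems for which EB is worse than LS, and proposes alternatives [5]–[7]. These results leave a basic question open. Can an estimator computed from data have a smaller MSE *matrix* than LS for *every* system?

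For a deterministic input the answer is no, because each linear functional of the LS estimator is admissible [8]. Stein's effect [9] only lowers a sum of errors. The closest results for random regressors are the following.

- Brown [10] showed that the LS estimate of an intercept can be inadmissible.
- Spiess [11] obtained an unbiased improvement for a block of coefficients by shrinking the remaining ones.
- Shaffer [12] showed that LS need not be the best linear unbiased estimator when the law of the regressors is known.

The regression results of [10], [11] use independent Gaussian rows and a split into target and nuisance parameters. Here the regression matrix is Toeplitz, and every direction is a target.

In this paper, we answer the question for filtered white noise inputs of known law and Gaussian measurement noise. The answer is yes exactly when $n\ge3$, and the improved estimator can be exactly unbiased. We then show that the attainable gain is governed by the second order LS covariance term found in [4]. The Toeplitz structure produces a second critical order, $n=6$, and the optimal relative gain for long models has order $n/N$.

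Section II gives the setting and the problem. Sections III and IV treat the existence and the size of the improvement. Section V gives a closed-form estimator for a multi-input case. All proofs are in Appendix A.

## II. Preliminary and Problem Statement

### A. FIR Model Estimation

Consider the finite impulse response (FIR) model
$$y(t)=\sum_{k=1}^n\theta_ku(t-k)+v(t),\qquad t=1,\dots,N,$$
written as $Y=\Phi\theta+V$. The inputs $u(1-n),\dots,u(N-1)$ are observed.

**Assumption 1.** The input is $u(t)=\sum_{k\ge0}h(k)e(t-k)$ with $0<\sum_k|h(k)|<\infty$. The $e(t)$ are i.i.d. with zero mean, a bounded density and finite moments of all orders. The law of $u$ is known.

**Assumption 2.** The $v(t)$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the input. The variance $\sigma^2>0$ is unknown.

Let $R_u$ be the autocovariance of $u$ and $f(\lambda)=\sum_tR_u(t)e^{-\mathrm it\lambda}$ its spectrum. Put
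$$W=\Phi^T\Phi/N,\quad \Sigma=\mathbb EW,\quad S=(\Phi^T\Phi)^{-1},\quad \Gamma_N=\sqrt N(W-\Sigma),$$
$$k_e=\min\{2,\ \mathbb Ee^4/(\mathbb Ee^2)^2-1\}>0 .$$
For $g\in\mathbb R^n$, let $T(g)=\sum_{k=0}^{n-1}g_kT_k$ be the symmetric Toeplitz matrix with first column $g$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $DF$ for a Jacobian. Frequency integrals are over $[-\pi,\pi]$ with respect to $d\lambda/2\pi$.

### B. The LS and Regularized LS Methods

The LS estimator $\hat\theta^{\rm LS}=S\Phi^TY$ is unbiased, with covariance $\sigma^2\mathbb ES$. The first and second order covariance terms of [4] are
$$V_1=\sigma^2\Sigma^{-1},\qquad V_2=\sigma^2\Sigma^{-1}\mathbb E[\Gamma\Sigma^{-1}\Gamma]\Sigma^{-1},\tag{1}$$
where $\Gamma$ is the Gaussian limit of $\Gamma_N$.

For a kernel matrix $P(\eta)$, the EB hyper-parameter estimator converges to the minimizer $\eta^*$ of $\theta^TP^{-1}\theta+\log\det P$. Let $A_{\rm b}$ be the Hessian of this function at $\eta^*$, and let $B_{\rm b}$ have rows $\theta^T\partial P^{-1}/\partial\eta_k$. In [4, Theorem 3], the leading effect of regularization on the covariance is a positive multiple of
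$$V_{\rm b}=-\sigma^4\Sigma^{-1}\big(P^{-1}-2B_{\rm b}^TA_{\rm b}^{-1}B_{\rm b}\big)\Sigma^{-1},$$
evaluated at $\eta^*$. It is stated there that $V_{\rm b}\preceq0$. This sign claim fails whenever the scale of the kernel is tuned.

**Proposition 1.** Let $P(\eta)=e^{\eta_1}K(\eta_2,\eta_3,\dots)\succ0$ be twice continuously differentiable. Suppose that $\eta^*$ is interior and $A_{\rm b}\succ0$. Then $(\Sigma\theta)^TV_{\rm b}(\Sigma\theta)=n\sigma^4>0$.

Thus, in that expansion, EB raises the variance in some direction.

### C. Problem Statement

Define the *gain* of an estimator $\tilde\theta$ by
$$G(\theta)=\sigma^2\mathbb ES-\mathbb E_\theta[(\tilde\theta-\theta)(\tilde\theta-\theta)^T].$$
As in [4], expectations are over both input and noise. We call $\tilde\theta$ an *unbiased improvement* if
$$\mathbb E_\theta\tilde\theta=\theta\quad\text{and}\quad G(\theta)\succ0\qquad\text{for all }\theta\in\mathbb R^n,\ \sigma^2>0 .$$
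We ask when an unbiased improvement exists and how large its gain can be.

### D. Some Preliminary Results

Let $\gamma_N$ be the first column of $\Gamma_N$.

**Lemma 1.** Under Assumption 1, the following hold.

1. For $N\ge n$, $\Phi$ has full column rank almost surely. Each affine hyperplane of symmetric matrices contains $S$ with probability zero.
2. For each $r<\infty$, $\Gamma_N$ and $W^{-1}$ are bounded in $L^r$ uniformly over large $N$, and
$$\sqrt N(NS-\Sigma^{-1})=-\Sigma^{-1}T(\gamma_N)\Sigma^{-1}+O_{L^r}(N^{-1/2}).\tag{2}$$
3. The covariance of $\gamma_N$ tends to a matrix $C_\gamma\succ0$. With $\tilde x(\lambda)=\sum_kx_k\cos k\lambda$,
$$k_e\int(\tilde xf)^2\le x^TC_\gamma x\le C\int(\tilde xf)^2,\tag{3}$$
where $C$ depends only on the kurtosis of $e$.

All our estimators come from one construction. Fix $B\in\mathbb R^{n\times d}$, a matrix $\Omega\succ0$, and an event $\mathcal E$, determined by $\Phi$, on which $B^TSB\preceq\Omega$. Suppose that $\nu=N-n-d\ge1$.

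Express the LS residual in an orthonormal basis of $(\operatorname{range}\Phi)^\perp$ chosen from $\Phi$. Split its coordinates into $\epsilon_1\in\mathbb R^d$ and $\epsilon_2\in\mathbb R^\nu$. On $\mathcal E$, put
$$z=B^T\hat\theta^{\rm LS}+(\Omega-B^TSB)^{1/2}\epsilon_1,\qquad \tilde\sigma^2=|\epsilon_2|^2/(\nu+2).\tag{4}$$
The added noise makes the law of $z$ the same for every input in $\mathcal E$.

Let $m_k(\Phi)$ be finitely many square integrable variables that have zero mean and vanish off $\mathcal E$. Define
$$\tilde\theta=\hat\theta^{\rm LS}-\tilde\sigma^2\sum_km_kF_k(z).\tag{5}$$

**Lemma 2.** Let Assumption 2 hold, and let $\Phi$ be any random matrix of full column rank with $\mathbb E|S|<\infty$. Let $F_k:\mathbb R^d\to\mathbb R^n$ be weakly differentiable, with $|F_k|^2$ and $|DF_k|$ integrable under nondegenerate Gaussian laws. Then (5) is unbiased, and for each $b\in\mathbb R^n$,
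$$b^TG(\theta)b=\frac{\nu\sigma^4}{\nu+2}\,\mathbb E_z\Big[2\sum_kb^TDF_k\,B^T\mathbb E[m_kS]\,b-\sum_{k,l}\mathbb E[m_km_l](b^TF_k)(b^TF_l)\Big].\tag{6}$$
Here $F_k$ and $DF_k$ are evaluated at $z\sim\mathcal N(B^T\theta,\sigma^2\Omega)$.

*Remark 1.* To leading order, regularization subtracts $\sigma^2SP^{-1}\hat\theta^{\rm LS}$ from $\hat\theta^{\rm LS}$. The mean of $S$ produces the bias. Its fluctuation produces the term $\sigma^2\Sigma^{-1}\Gamma\Sigma^{-1}P^{-1}\theta$ in the third order expansion of [4]. Estimator (5) keeps only terms of the second kind.

## III. Existence of an Unbiased Improvement

**Theorem 1.** Let Assumptions 1–2 hold, with $N\ge n+4$ and $\mathbb E|S|^2<\infty$. The last two conditions hold for all large $N$.

1. If $n\ge3$, an unbiased improvement exists.
2. If $n\le2$, any estimator, biased or not, with $b^TG(\theta)b\ge0$ for all $\theta$ satisfies $b^T\tilde\theta=b^T\hat\theta^{\rm LS}$ almost surely.

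The estimator in part 1 is as follows. Choose $\tau$ such that $\mathcal E=\{S\preceq\tau I\}$ has positive probability. Let $S_c=1_{\mathcal E}(S-\mathbb E[S\mid\mathcal E])$. Its covariance operator $\mathcal C$ on the symmetric matrices is invertible by Lemma 1. Put
$$M_0=\mathcal C^{-1}S_c,\qquad M=2M_0-(\operatorname{Tr}M_0)I,\qquad \mu=\lambda_{\max}(\mathbb EM^2).$$
In (4), let $B$ be the last three columns of $I_n$ and let $\Omega=\tau I_3$. We prove that
$$\tilde\theta=\hat\theta^{\rm LS}-\frac{\tilde\sigma^2}{\mu}\frac{MBz}{|z|^2}\quad\text{has}\quad G(\theta)\succeq\frac{\nu}{\nu+2}\,\frac{\sigma^4}{\mu(|B^T\theta|^2+3\tau\sigma^2)}\,I .\tag{7}$$

*Remark 2.* Part 1 does not use the Toeplitz structure. It holds for any random regression matrix with $n\ge3$, $N\ge n+4$ and $\mathbb E|S|<\infty$, provided that $S$ is not confined to an affine hyperplane. One takes $\tau$ large enough that $\mathcal C$ is invertible.

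## IV. Size of the Improvement

### A. An Upper Bound

The Cramér–Rao argument limits the gain to the second order term in (1).

**Proposition 2.** Under Assumptions 1–2, for large $N$, every unbiased improvement satisfies, for all $\theta$,
$$G(\theta)\preceq\sigma^2\mathbb ES-V_1/N=V_2/N^2+o(N^{-2}).$$

### B. The Critical Order Six

As with any shrinkage method, the gain is concentrated near a target. Our target is the subspace
$$\mathcal T_d=\{\theta:\ \text{the last $d$ entries of }\Sigma\theta\text{ vanish}\}.$$
The $k$th entry of $\Sigma\theta$ is $\mathbb E[y(t)u(t-k)]$. For a white input, $\mathcal T_d$ consists of all FIR systems of order at most $n-d$. For an FIR input filter of order $q$, it contains all those of order at most $n-d-q$. Applying an estimator to $Y-\Phi\theta_*$ moves its target to $\theta_*+\mathcal T_d$, for any nominal model $\theta_*$.

**Theorem 2.** Let Assumptions 1–2 hold and fix $n$.

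1. If $n\ge6$, there is $c>0$ such that, for all large $N$, some unbiased improvement satisfies
$$G(\theta)\succeq c\,V_2/N^2\qquad\text{for all }\theta\in\mathcal T_6 .$$
2. If $3\le n\le5$, there are $b\ne0$ and $C$ such that, for all large $N$, every unbiased improvement satisfies
$$\sup_\theta\ b^TG(\theta)b\le\frac{C\sigma^2}{N^2\sqrt{\log N}} .$$

Since $V_2\succ0$, the threshold is sharp. It arises because, by (2), only Toeplitz fluctuations are available at leading order. These preserve the symmetric and the antisymmetric vectors, and each of the two subspaces needs dimension three.

### C. Long Models and the Influence of the Input Filter

The next result shows that the gain grows with $n$, with a constant that is unaffected by ill-conditioning.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let Assumptions 1–2 hold with $f>0$ everywhere. For every $n\ge n_0(f)$, and every $N$ large enough depending on $n$ and the input law, some unbiased improvement satisfies
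$$\operatorname{Cov}_\theta(\tilde\theta)\preceq\Big(1-c_0k_e\frac nN\Big)\operatorname{Cov}(\hat\theta^{\rm LS})\qquad\text{for all }\theta\in\mathcal T_{\lfloor n/2\rfloor}.$$
Moreover, $V_2\preceq CnV_1$, where $C$ depends only on the input law. By Proposition 2, the order $n/N$ is therefore optimal.

Both lower bounds rest on the following lemma, which reduces the statistical problem to Toeplitz equations. Let $\mathbb S^2$ be the unit sphere of $\mathbb R^3$.

**Lemma 3.** Let Assumptions 1–2 hold. Suppose that we are given finitely many

- rank three matrices $B_j\in\mathbb R^{n\times3}$ supported on the last $d$ rows,
- vectors $a_j$ that together span $\mathbb R^n$,
- Lipschitz maps $g_j:\mathbb S^2\to\mathbb R^n$,

such that
$$T(g_j(\omega))B_j\omega=a_j\qquad\text{for all }\omega\in\mathbb S^2.\tag{8}$$
Let $\beta>0$ satisfy
$$\Big|C_\gamma^{-1/2}\sum_jx_jr_j\Big|^2\le\beta\sum_jx_j^2\tag{9}$$
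for all real $x_j$ and all difference quotients $r_j=(g_j(\omega_j)-g_j(\omega_j'))/|\omega_j-\omega_j'|$. Then, for all large $N$, some unbiased improvement satisfies
$$G(\theta)\succeq\frac{\sigma^2}{32\beta N^2}\sum_j\frac{\Sigma^{-1}a_ja_j^T\Sigma^{-1}}{\operatorname{Tr}(B_j^T\Sigma B_j)}\qquad\text{for all }\theta\in\mathcal T_d .\tag{10}$$

## V. A Special Case: Several Gaussian Inputs

Consider $p$ inputs with $L$ coefficients each, so that $n=pL$. The inputs are independent Gaussian copies of the process in Assumption 1, and their common filter may now be unknown. We identify a vector in $\mathbb R^n$ with the $p\times L$ matrix whose rows it stacks.

Let $\bar S$ be the average of the $p$ diagonal $L\times L$ blocks of $S$. Put
$$\Delta=S-I_p\otimes\bar S,\qquad \Omega=\lambda_*\,I_p\otimes\bar S,$$
where $\lambda_*$ is the least number with $S\preceq\Omega$. Form (4) with $B=I_n$, and let $Z$ be the matrix form of $z$. Define
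$$\tilde\theta=\hat\theta^{\rm LS}-(p-2L-2)\,\tilde\sigma^2\,\Delta\,H(z),\qquad H(z)=Z(Z^TZ)^{-1}.\tag{11}$$
The map $H$ is the shrinkage direction of Efron and Morris [13]. Thus (11) is a centered form of EB regularization with the kernel $I_p\otimes K$, where $K$ is estimated from the data.

**Theorem 4.** In this setting, let Assumption 2 hold, with $p\ge2L+3$, $N\ge2n+1$ and $\mathbb E|S|<\infty$. The last two conditions hold for all large $N$. Then (11) is an unbiased improvement, and for every $b$,
$$\liminf_{N\to\infty}N^2\,b^TG(0)b\ \ge\ \Big(1-\frac1p\Big)\frac{p-2L-2}{p-L-1}\ b^TV_2b .$$

The factor tends to one as $p/L\to\infty$. Nearly all of $V_2$ is then removed at the nominal system.

## VI. Conclusion

For Gaussian noise and filtered white noise inputs of known law, LS can be improved in every direction, for every system and without bias, once $n\ge3$ and $N$ is large. The second order term of [4] bounds the gain. Its order is attained in all directions exactly when $n\ge6$, and for long models with a positive input spectrum the optimal relative gain has order $n/N$.

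These statements average over the input and are not conditional on its realization. The quantitative lower bounds concern the target subspaces, and the gain elsewhere is positive but may be much smaller. We have not optimized the constants or quantified how large $N$ must be in Theorems 2 and 3.

## Appendix A

### A.1. Proof of Proposition 1

The derivative of the limiting cost with respect to $\eta_1$ is $n-\theta^TP^{-1}\theta$. Hence $\theta^TP^{-1}\theta=n$ at $\eta^*$. Differentiating again gives $A_{\rm b}e_1=-B_{\rm b}\theta$ and $[A_{\rm b}]_{11}=n$. Therefore $\theta^TB_{\rm b}^TA_{\rm b}^{-1}B_{\rm b}\theta=n$, and the quadratic form equals $-\sigma^4(n-2n)$. ∎

### A.2. Proof of Lemma 1

Let $h(k_0)$ be the first nonzero filter coefficient. Given the earlier innovations, a window of consecutive inputs is a triangular affine image of new innovations, with diagonal $h(k_0)$. It therefore has a bounded conditional density.

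*Part 1.* The polynomial $\det\Phi^T\Phi$ is nonzero, as an impulse input shows. This gives the rank claim.

Suppose that $\operatorname{Tr}(QS)=c$ with positive probability, for a symmetric $Q$. Then the polynomial $\operatorname{Tr}(Q\operatorname{adj}\Phi^T\Phi)-c\det\Phi^T\Phi$ vanishes identically. Evaluate it at $u(t)=\sum_{i<n}x_i^t$, with distinct nonzero real $x_i$. Then $\Phi$ has rank $n-1$, and its kernel is spanned by the coefficient vector $a$ of $\prod_i(x-x_i)$. The adjugate is a nonzero multiple of $aa^T$, so $a^TQa=0$. The multiples of such vectors $a$ fill an open set, so $Q=0$.

*Part 2.* Each entry of $\sqrt N\Gamma_N$ is an absolutely summable combination of centered sums $\sum_t e(t-i)e(t-j)$. These are martingales, with $L^r$ norms $O(\sqrt N)$ uniformly in $i,j$ by Burkholder's inequality. This bounds $\Gamma_N$.

Inverse moment bounds of the following kind are known [14]. Choose $J=\lfloor N/2n\rfloor$ square blocks $\Phi_i$ of consecutive rows that involve disjoint input windows. Suppose that $\lambda_{\min}(W)\le t$ and $\operatorname{Tr}W\le t^{-\alpha}$. By Markov's inequality, at least half of the blocks satisfy $\sigma_{\min}(\Phi_i)^2\le Ct$ and $|\Phi_i|^2\le Ct^{-\alpha}$. For these blocks,
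$$|\det\Phi_i|\le Ct^{(1-\alpha(n-1))/2}.$$

The determinant is a nonzero homogeneous polynomial of degree $n$ in the window. After a linear change of variables, it is a multiple of a monic polynomial in one variable. A monic polynomial of degree $n$ has modulus at most $s$ on a set of length at most $2ns^{1/n}$. For small fixed $\alpha>0$, the windows in question therefore form a set of volume at most $Ct^{1/(4n)}$. Successive conditioning gives, for small $t$,
$$\Pr(\lambda_{\min}(W)\le t)\le\Pr(\operatorname{Tr}W>t^{-\alpha})+2^J(Ct^{1/(4n)})^{J/2}.$$
For any $r$, this is $O(t^{r+1})$ uniformly over large $N$, which bounds $W^{-1}$ in $L^r$.

Entries of $\Phi^T\Phi$ on the same diagonal differ by at most $2n$ products. Hence $\Gamma_N=T(\gamma_N)+O_{L^r}(N^{-1/2})$. Now (2) follows from the identity
$$W^{-1}=\Sigma^{-1}-N^{-1/2}\Sigma^{-1}\Gamma_N\Sigma^{-1}+N^{-1}\Sigma^{-1}\Gamma_NW^{-1}\Gamma_N\Sigma^{-1}.\tag{A.1}$$

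*Part 3.* Bartlett's formula [4, Lemma 1], written in the frequency domain, is
$$x^TC_\gamma x=2\int(\tilde xf)^2+\Big(\frac{\mathbb Ee^4}{(\mathbb Ee^2)^2}-3\Big)\Big(\int\tilde xf\Big)^2 .$$
The Cauchy–Schwarz inequality gives (3). Since $f$ is continuous and not identically zero, $C_\gamma\succ0$. ∎

### A.3. Proof of Lemma 2

The vector $(\epsilon_1,\epsilon_2)$ is $\mathcal N(0,\sigma^2I)$ and independent of $(\Phi,\hat\theta^{\rm LS})$. In particular,
$$\sigma^2\mathbb E\tilde\sigma^2=\mathbb E\tilde\sigma^4=\nu\sigma^4/(\nu+2).$$
Given any $\Phi$ in $\mathcal E$, we have $z\sim\mathcal N(B^T\theta,\sigma^2\Omega)$. The mean of each term in the correction (5) therefore contains the factor $\mathbb Em_k=0$. This proves unbiasedness.

The conditional cross-covariance of $z$ and $\hat\theta^{\rm LS}$ is $\sigma^2B^TS$. Stein's identity [15] gives
$$\mathbb E[F_k(z)(\hat\theta^{\rm LS}-\theta)^T\mid\Phi]=\sigma^2\,\mathbb E_z[DF_k]\,B^TS .$$
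Expanding $\mathbb E(b^T(\tilde\theta-\theta))^2$ yields (6). ∎

### A.4. Proof of Theorem 1

*Part 1.* By construction, $\mathbb EM_0=0$ and
$$\mathbb E\big[[M_0]_{ij}S_{kl}\big]=\tfrac12(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$
For symmetric $Q$, this gives $\mathbb E[M_0QS]=\frac12(Q+(\operatorname{Tr}Q)I)$ and $\mathbb E[(\operatorname{Tr}M_0)QS]=Q$. Consequently,
$$\mathbb E[MQS]=(\operatorname{Tr}Q)\,I .$$
In $\mathbb R^3$, the Jacobian of $z/|z|^2$ is symmetric with trace $|z|^{-2}$. For the estimator (7), the bracket in (6) is therefore
$$\frac{2|b|^2}{\mu|z|^2}-\frac{\mathbb E_\Phi(b^TMBz)^2}{\mu^2|z|^4}\ \ge\ \frac{|b|^2}{\mu|z|^2}.$$
Jensen's inequality gives the bound in (7).

*Part 2.* We use Blyth's method [8] in the Dirichlet form of Brown [16]. Fix $\sigma$ and put $\delta=b^T(\tilde\theta-\hat\theta^{\rm LS})$. Then
$$b^TG(\theta)b=-\mathbb E_\theta\delta^2-2\,\mathbb E_\theta[\delta\,b^T(\hat\theta^{\rm LS}-\theta)].\tag{A.2}$$
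If this is nonnegative for all $\theta$, then $\mathbb E_\theta\delta^2\le4\sigma^2b^T\mathbb E[S]b$.

The conditional density $p_\theta$ of $Y$ satisfies $b^T(\hat\theta^{\rm LS}-\theta)p_\theta=\sigma^2(Sb)^T\nabla_\theta p_\theta$. Multiply (A.2) by $\varphi(\theta)^2$, where $\varphi$ is Lipschitz with compact support, and integrate by parts. This gives
$$\int\varphi^2\,\mathbb E_\theta\delta^2\,d\theta\le4\sigma^2\int\varphi\,\mathbb E_\theta[\delta\,(Sb)^T\nabla\varphi]\,d\theta .$$
By the Cauchy–Schwarz inequality,
$$\int\varphi^2\,\mathbb E_\theta\delta^2\,d\theta\le16\sigma^4\int\mathbb E\big((Sb-b_0)^T\nabla\varphi\big)^2d\theta\tag{A.3}$$
with $b_0=0$. If $\tilde\theta$ is unbiased, then $\mathbb E_\theta\delta=0$, so (A.3) holds for every constant vector $b_0$.

Let $\chi_R(x)$ equal $1$ for $|x|\le1$ and $(1-\log|x|/\log R)_+$ otherwise. In dimension at most two, $\int|\nabla\chi_R|^2=O(1/\log R)$. Taking $\varphi=\chi_R$ and $R\to\infty$ shows that $\mathbb E_\theta\delta^2=0$ for some $\theta$. The laws of the data are mutually absolutely continuous, so $\delta=0$ almost surely under all of them. ∎

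### A.5. Proof of Proposition 2

Let $\delta$ be as above. Since $\mathbb E_\theta\delta^2$ is bounded, $\delta\sqrt{p_\theta}$ is weakly continuous in $L^2$ as a function of $\theta$. The function $\Phi^T(Y-\Phi\theta)\sqrt{p_\theta}$ is pointwise continuous with constant norm, so it is strongly continuous. Hence $\mathbb E_\theta[\delta\Phi^TV]$ is continuous. By Fubini's theorem it equals $\sigma^2\nabla_\theta\mathbb E_\theta\delta=0$.

Put $\zeta=b^T(S-(N\Sigma)^{-1})\Phi^TV$. Then (A.2) becomes
$$b^TG(\theta)b=\mathbb E_\theta[-\delta^2-2\delta\zeta]\le\mathbb E\zeta^2=b^T(\sigma^2\mathbb ES-V_1/N)b .\tag{A.4}$$
Taking expectations in (A.1) and using Lemma 1 gives the stated expansion. ∎

### A.6. Proof of Lemma 3

Identify $\mathbb R^d$ with the vectors supported on the last $d$ lags, and let $B_0$ be the inclusion into $\mathbb R^n$. We build the correction as a superposition of plane waves, a classical device for differential equations [17].

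*Step 1: plane waves.* For $\kappa\in(0,1)$, $\varepsilon>0$ and $x\in\mathbb R^3$, put
$$q(t)=t(\varepsilon^2+t^2)^{\kappa/2-1},\qquad H_j(x,\varepsilon)=\int_{\mathbb S^2}g_j(\omega)\,q(\omega^Tx)\,d\omega,\qquad \rho^2=\varepsilon^2+|x|^2,$$
where $d\omega$ is the uniform probability measure. Since $\omega^Tx$ is uniform on $[-|x|,|x|]$,
$$\int_{\mathbb S^2}q'(\omega^Tx)\,d\omega=q(|x|)/|x|=\rho^{\kappa-2}.\tag{A.5}$$

Let $\mathcal G_j$ be the closed convex hull of the difference quotients of $g_j$. It is bounded and symmetric, and by convexity (9) holds for all $r_j\in\mathcal G_j$.

Let $\omega'$ be the reflection of $\omega$ in $x^\perp$, and let $s=|\omega^Tx|/|x|$. As $q$ is odd, we may replace $g_j(\omega)$ in $H_j$ by $(g_j(\omega)-g_j(\omega'))/2$, which belongs to $s\,\mathcal G_j$. Using $\varepsilon^2+s^2|x|^2\ge s^2\rho^2$, we find
$$\int_0^1s\,|q(s|x|)|\,ds\le\rho^{\kappa-1},$$
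$$\int_0^1s\,|\partial_\varepsilon q(s|x|)|\,ds\le\rho^{\kappa-2}\int_0^1\frac{2\varepsilon|x|\,ds}{\varepsilon^2+s^2|x|^2}\le\pi\rho^{\kappa-2}.$$
Hence, including $x=0$ by continuity,
$$H_j\in\rho^{\kappa-1}\mathcal G_j,\qquad \partial_\varepsilon H_j\in\pi\rho^{\kappa-2}\mathcal G_j .\tag{A.6}$$

*Step 2: the limiting problem.* For $\tau\in(0,1)$ and $k=0,\dots,n-1$, define
$$U_k(z)=|z|^{-\kappa}\sum_ja_j\,[H_j(B_j^Tz,\tau|z|)]_k .$$
These maps are smooth off the origin and homogeneous of degree $-1$. For $w\in\mathbb R^n$, put
$$\rho_j^2=|B_j^Tz|^2+\tau^2|z|^2,\qquad K(z,w)=|z|^{-\kappa}\sum_j(a_j^Tw)^2\rho_j^{\kappa-2}.$$
In this step, $c$ and $C$ do not depend on $\kappa$ or $\tau$. Since the $a_j$ span $\mathbb R^n$ and $\rho_j\le C|z|$,
$$K(z,w)\ge c|w|^2/|z|^2.\tag{A.7}$$

Consider $\sum_kw^TDU_k\,B_0^TT_kw$ at $|z|=1$. By (8) and (A.5), differentiation through the arguments $B_j^Tz$ contributes exactly
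$$\sum_j(a_j^Tw)\int_{\mathbb S^2} q'(\omega^TB_j^Tz)\,w^TT(g_j(\omega))B_j\omega\,d\omega=K(z,w).$$
By (A.6), differentiation through $|z|$ contributes at most
$$C|w|\sum_j|a_j^Tw|\,\rho_j^{\kappa/2-1}\big(\kappa\rho_j^{\kappa/2}+\tau\rho_j^{\kappa/2-1}\big)\le C(\kappa+\tau^{\kappa/2})K(z,w)$$
in absolute value. Here we used $\tau\le\rho_j\le C$ and (A.7).

Choose $\kappa$ small, and then $\tau$ small. By these estimates, (9), (A.6) and homogeneity, for all $z\ne0$,
$$\sum_kw^TDU_k\,B_0^TT_kw\ge\tfrac78K,\qquad \big|C_\gamma^{-1/2}(w^TU_k)_k\big|^2\le2\beta K.\tag{A.8}$$
As $\kappa,\tau\to0$, we have $|z|^{-\kappa}\rho_j^{\kappa-2}\to|B_j^Tz|^{-2}$. By Fatou's lemma and Jensen's inequality, the choice can also ensure that
$$\mathbb E\big[|z|^{-\kappa}\rho_j^{\kappa-2}\big]\ge\frac1{2\operatorname{Tr}(B_j^T\Sigma B_j)}\qquad\text{for }z\sim\mathcal N(0,B_0^T\Sigma B_0).\tag{A.9}$$
The parameters $\kappa$ and $\tau$ are now fixed.

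*Step 3: finite $N$.* In (4)–(5), take
$$B=\Sigma B_0,\qquad \mathcal E=\{W\succeq\Sigma/2\},\qquad \Omega=\tfrac2NB_0^T\Sigma B_0,$$
$$m=-1_{\mathcal E}\,C_\gamma^{-1}(\gamma_N-\mathbb E[\gamma_N\mid\mathcal E]),\qquad F_k=\frac{\Sigma^{-1}U_k}{2\beta N^{3/2}} .$$
Lemma 2 applies because $d\ge3$. By Lemma 1,
$$\mathbb Emm^T\to C_\gamma^{-1},\qquad N^{3/2}\mathbb E[m_kS]\to\Sigma^{-1}T_k\Sigma^{-1}.$$

Put $w=\Sigma^{-1}b$. Replacing these matrices by their limits changes the bracket in (6) by $o(N^{-3})|w|^2/|z|^2$, uniformly in $z$ and $w$. By (A.7) and (A.8), for large $N$ the bracket is at least
$$N^{-3}\Big(\frac7{8\beta}-\frac1{2\beta}-o(1)\Big)K\ge\frac{K}{4\beta N^3}.$$
Thus $G(\theta)\succ0$ for all $\theta$ and $\sigma^2$. For $\theta\in\mathcal T_d$, the mean of $z$ is zero. Rescaling (A.9) and using $\nu/(\nu+2)\ge1/2$ gives (10). ∎

### A.7. Proof of Theorem 2

*Part 1.* Among the vectors supported on the last six lags, let $E_+$ and $E_-$ be those that are symmetric and antisymmetric about $n-5/2$. Each space has dimension three. We claim that
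$$\{T(g)\xi:\ g\in\mathbb R^n\}=E_\mp^\perp\qquad\text{for }0\ne\xi\in E_\pm .\tag{A.10}$$

For a vector $w$ and $x>0$, write $w(x)=\sum_kw_kx^{k-n+5/2}$. Comparing coefficients shows that $w^TT_k\xi=0$ for all $k$ exactly when
$$w(x)\xi(1/x)+w(1/x)\xi(x)\equiv0 .$$
Since $\xi(1/x)=\pm\xi(x)$, this means $w(1/x)=\mp w(x)$. All exponents of $w$ are at most $5/2$, so this is equivalent to $w\in E_\mp$. This proves (A.10).

Pair a basis matrix of $E_\pm$ with each vector of a basis of $E_\mp^\perp$, and call these pairs $(B_j,a_j)$. The $a_j$ span $\mathbb R^n$, because $E_+\cap E_-=\{0\}$. Let $g_j(\omega)$ be the least norm solution of (8). It is smooth in $\omega$, since the linear map has constant rank by (A.10). Hence (9) holds with some finite $\beta$, and Lemma 3 proves the claim.

*Part 2.* Choose $w\neq0$ with $w_k=-w_{n+1-k}$, and put $b=\Sigma w$. Symmetric Toeplitz matrices preserve the space of such vectors, which has dimension $\lfloor n/2\rfloor\le2$. By (2), there is a fixed plane such that $(S-(N\Sigma)^{-1})b$ is the sum of an $O_{L^2}(N^{-3/2})$ vector in that plane and an $O_{L^2}(N^{-2})$ remainder.

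Fix $\theta_*$. Let $(x,x')$ be the coordinates of $\sqrt N(\theta-\theta_*)/\sigma$ in the plane and in its orthogonal complement. Apply (A.3) with
$$b_0=(N\Sigma)^{-1}b,\qquad \varphi=\chi_R(x)\chi_2(x'),\qquad R=N^{1/4}.$$
In these coordinates, the right side is at most $C\sigma^2N^{-2}(1/\log R+R^2/N)$. Hence some $\theta'$ satisfies
$$|\theta'-\theta_*|\le\sigma/\sqrt N,\qquad \mathbb E_{\theta'}\delta^2\le\frac{C\sigma^2}{N^2\log N}.$$

Let $\zeta$ be as in (A.4), at $\theta_*$. Given $\Phi$, it is centered Gaussian with variance $\sigma^2N^{-2}w^T\Gamma_NW^{-1}\Gamma_Nw$. Thus $\mathbb E_{\theta_*}\zeta^4\le C\sigma^4N^{-4}$.

Let $\mathcal F=\{W\preceq2\Sigma\}$ and $\Lambda=p_{\theta_*}/p_{\theta'}$. On $\mathcal F$,
$$\mathbb E_{\theta_*}[\Lambda^2\mid\Phi]=\exp\big(3|\Phi(\theta_*-\theta')|^2/\sigma^2\big)\le C .$$
Two applications of the Cauchy–Schwarz inequality give
$$\mathbb E_{\theta_*}[|\delta\zeta|1_{\mathcal F}]\le(\mathbb E_{\theta'}\delta^2)^{1/2}(\mathbb E_{\theta_*}\zeta^4)^{1/4}(\mathbb E_{\theta_*}[\Lambda^21_{\mathcal F}])^{1/4}\le\frac{C\sigma^2}{N^2\sqrt{\log N}} .$$
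Off $\mathcal F$, use $-\delta^2-2\delta\zeta\le\zeta^2$ and $\Pr(\mathcal F^c)=O(1/N)$. That part of (A.4) is at most $C\sigma^2N^{-5/2}$. No constant depends on $\theta_*$. ∎

### A.8. Proof of Theorem 3

We construct a family for Lemma 3 whose members are localized in frequency. In Steps 1–3, $c$ and $C$ are absolute constants.

Let $\ell=\lfloor n/12\rfloor\ge11$ and $d=6\ell\le n/2$. Index the lag $k$ by $t=k-n+3\ell$. Then all lags satisfy $|t|\le13\ell$, and the last $d$ lags are $-3\ell<t\le3\ell$.

*Step 1: an equation that does not involve $n$.* For $\omega\in\mathbb R^3$, let $P_\omega$ be the step function equal to $\omega_i$ on $(i-1,i)$, $i=1,2,3$, and to zero beyond $3$. Extend it as an odd function (type $+$) or an even function (type $-$). Let $J_{-3},\dots,J_3$ be its jumps. They are linear in $\omega$, and not all zero if $\omega\ne0$.

Define an operator between complex Sobolev spaces by
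$$A_\omega:H_0^5(-17,17)\to H^5(-13,13),\qquad (A_\omega\psi)(s)=\sum_{k=-3}^3J_k\,\psi(s-k).$$
It is onto for $\omega\ne0$. Indeed, extend the right side to a compactly supported $H^5$ function. Solve the difference equation on $\mathbb R$ by forward recursion from the first nonzero $J_k$. The solution is a locally finite sum of translates. Finally, multiply it by a cutoff equal to one on $[-16,16]$.

For $|\vartheta|\le\pi$, put $\psi=A_\omega^*(A_\omega A_\omega^*)^{-1}e^{\mathrm i\vartheta s}$, extended by zero. This depends smoothly on $(\omega,\vartheta)$, and
$$\sum_kJ_k\,\psi(s-k)=e^{\mathrm i\vartheta s}\qquad(|s|\le13).\tag{A.11}$$
By compactness and Sobolev embedding, its difference quotients in $\omega\in\mathbb S^2$ have $C^4$ norm at most $C$.

*Step 2: solution of (8).* For $j=0,\dots,n$, put $\mu_j=\pi j/n$. Let $\alpha$ be a point of $\{\pi/\ell,\dots,\pi(\ell-1)/\ell\}$ nearest to $\mu_j$, and put $\vartheta=\ell(\mu_j-\alpha)\in[-\pi,\pi]$. For each type, define $B_{j\pm}\omega=\xi$ by
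$$\xi(t)=\ell^{-1/2}P_\omega(t/\ell)\sin\alpha t .$$
This sequence vanishes at multiples of $\ell$ and is supported on the last $d$ lags. It is even for type $+$ and odd for type $-$.

Let $(\mathcal Dx)(t)=x(t+1)+x(t-1)-2\cos\alpha\,x(t)$. Then $\mathcal D\xi$ vanishes except at the points $t=k\ell$, where it equals $\ell^{-1/2}J_ke^{\mathrm i\alpha k\ell}\sin\alpha$. Put
$$g^0=\frac{\sqrt\ell}{\sin\alpha}\,\mathcal D\big[\psi(t/\ell)e^{\mathrm i\alpha t}\big].$$
Since $\mathcal D$ commutes with convolution, (A.11) gives $(g^0*\xi)(t)=e^{\mathrm i\mu_jt}$ for $|t|\le13\ell$.

Let $g^{\rm e}$ be the even part of $g^0$. Then $g^{\rm e}*\xi$ equals $\cos\mu_jt$ for type $+$ and $\mathrm i\sin\mu_jt$ for type $-$. Thus (8) holds with
$$g_{j+}=f(\mu_j)\operatorname{Re}g^{\rm e},\quad a_{j+}(t)=f(\mu_j)\cos\mu_jt,$$
$$g_{j-}=f(\mu_j)\operatorname{Im}g^{\rm e},\quad a_{j-}(t)=f(\mu_j)\sin\mu_jt,$$
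where $g_{j\pm}$ is restricted to $0,\dots,n-1$. The vectors $a_{j\pm}$ span $\mathbb R^n$.

*Step 3: estimates.* Direct calculation gives $g^0(t)=\ell^{-1/2}\chi(t/\ell)e^{\mathrm i\alpha t}$, where
$$\chi(s)=\ell\cot\alpha\,\big[\psi(s+\tfrac1\ell)-2\psi(s)+\psi(s-\tfrac1\ell)\big]+\mathrm i\ell\,\big[\psi(s+\tfrac1\ell)-\psi(s-\tfrac1\ell)\big].$$
Since $|\cot\alpha|\le\ell$, the map $\psi\mapsto\chi$ has norm at most $C$ from $C^4$ to $C^2$. Also, $\chi$ is supported in $[-18,18]$.

Put $Q_j(\lambda)=(1+\ell\,\big||\lambda|-\mu_j\big|)^{-2}$, and denote Fourier transforms by hats. Let $r$ be a difference quotient of $g_{j\pm}$, viewed as an even sequence on $\mathbb Z$. Two summations by parts for $r$, and geometric sums for $\xi$, give
$$|\hat r|\le Cf(\mu_j)\sqrt\ell\,Q_j,\qquad |\hat\xi|^2\le C\ell\,Q_j\quad(|\omega|=1).\tag{A.12}$$
The spacing of the $\mu_j$ gives $\sum_jQ_j\le C$. Since $f$ is even, positive and uniformly continuous, for $n\ge n_0(f)$ we have
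$$\ell\int Q_jf\le Cf(\mu_j),\qquad \ell\int Q_jf^{-2}\le Cf(\mu_j)^{-2}.\tag{A.13}$$
In particular, $\operatorname{Tr}(B_{j\pm}^T\Sigma B_{j\pm})\le Cf(\mu_j)$.

For a real even sequence $r$, we have $\sum_{k=0}^{n-1}x_kr(k)=\int\tilde x\hat r$. By (3) and duality, its restriction to $0,\dots,n-1$ satisfies
$$|C_\gamma^{-1/2}r|^2\le k_e^{-1}\int|\hat r|^2f^{-2}.$$
Summing over both types, (A.12), the Cauchy–Schwarz inequality and (A.13) give
$$\int\Big|\sum_jx_j\hat r_j\Big|^2f^{-2}\le C\sum_jx_j^2f(\mu_j)^2\,\ell\int Q_jf^{-2}\le C\sum_jx_j^2 .$$
So (9) holds with $\beta=C/k_e$.

Finally, discrete Fourier inversion on $2n$ points gives
$$\sum_{j,\pm}\frac{(a_{j\pm}^Tw)^2}{f(\mu_j)}=\sum_{j=0}^nf(\mu_j)|\hat w(\mu_j)|^2\ge n\Big(w^T\Sigma w-|w|^2\sum_{|t|>n}|R_u(t)|\Big).$$
Since $\Sigma\succeq(\min f)I$, this is at least $\frac n2w^T\Sigma w$ after enlarging $n_0(f)$. Lemma 3 now yields $G(\theta)\succeq ck_enV_1/N^2$ on $\mathcal T_d\supseteq\mathcal T_{\lfloor n/2\rfloor}$. As $\operatorname{Cov}(\hat\theta^{\rm LS})\preceq2V_1/N$ for large $N$, the first claim follows.

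*Step 4: optimality.* By (3), $\lambda_{\max}(C_\gamma)$ is bounded uniformly in $n$. Hence
$$\mathbb E|\Gamma w|^2\le\lambda_{\max}(C_\gamma)\sum_k|T_kw|^2\le4n\,\lambda_{\max}(C_\gamma)|w|^2 .$$
Together with $\Sigma\succeq(\min f)I$, this gives $V_2\preceq CnV_1$. ∎

### A.9. Proof of Theorem 4

Let input $i$ be an impulse of height $x_i$ at time $(i-1)L$. Then $S=\operatorname{diag}(x_i^{-2})\otimes I_L$, and $\Delta$ is invertible for suitable $x_i$. So $\det\Delta$ is a nonzero rational function of the inputs, and $\Delta$ is invertible almost surely. The same inputs make a square block of $\Phi$ invertible, so the inverse moment argument of A.2 applies here too.

The law of $\Phi$ is unchanged by $\Phi\mapsto\Phi(O\otimes I_L)$ for orthogonal $O$. Write $\Phi=\Phi_0(O\otimes I_L)$ with $O$ Haar distributed and independent of $\Phi_0$, and condition on $\Phi_0$. Then $\bar S$ and $\Omega$ are constant, and $\Delta$ has mean zero.

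The map $H$ is the gradient of $\Psi(Z)=\frac12\log\det Z^TZ$. It is smooth off an algebraic set of codimension $p-L+1\ge2$. Moreover, $|H|^2+|DH|\le C\operatorname{Tr}(Z^TZ)^{-1}$, which is integrable under Gaussian laws for $p\ge L+2$. Lemma 2 therefore applies conditionally and shows that (11) is unbiased.

Put $c=p-2L-2$, and let $X$ be the matrix form of $\Delta b$. The bracket in (6) is
$$\mathbb E_O\big[2c\,\Psi''(Z)[X,X]-c^2\,\Psi'(Z)[X]^2\big].\tag{A.14}$$

*Positivity.* Each $p\times p$ submatrix of $\Delta$ belonging to a pair of lags has zero trace and is conjugated by $O$. The traceless symmetric matrices and the antisymmetric matrices are inequivalent, absolutely irreducible representations of the orthogonal group. Apply Schur's lemma and factor the two resulting Gram matrices. This shows that $X$ has the same second moments as a finite sum of uncorrelated terms $\Xi A$. In each term, $A$ is a deterministic $p\times L$ matrix, and
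$$\mathbb E\,\Xi_{ij}\Xi_{kl}=\delta_{ik}\delta_{jl}+s\,\delta_{il}\delta_{jk}-t\,\delta_{ij}\delta_{kl},\qquad (s,t)=(1,2/p)\ \text{or}\ (-1,0).$$

Since (A.14) is quadratic in $X$, it suffices to treat one term. Multiply $Z$, $X$ and $A$ on the right by $(Z^TZ)^{-1/2}$ and rotate their rows. We may then assume that $Z=[I_L\ 0]^T$. Let the subscripts $1$ and $2$ denote the first $L$ rows and the remaining rows. Then $\Psi'[X]=\operatorname{Tr}X_1$ and $\Psi''[X,X]=|X_2|^2-\operatorname{Tr}(X_1^2)$. Hence
$$\mathbb E\,\Psi''[X,X]=(p-L-1)|A|^2+(s-t)|A_2|^2-s(\operatorname{Tr}A_1)^2+t\operatorname{Tr}(A_1^2)\ge(p-2L-1)|A|^2,$$
$$\mathbb E\,\Psi'[X]^2=|A|^2+s\operatorname{Tr}(A_1^2)-t(\operatorname{Tr}A_1)^2\le2|A|^2 .$$
For $s=1$, the first inequality uses $(\operatorname{Tr}A_1)^2-t\operatorname{Tr}(A_1^2)\le L|A_1|^2$. This follows by splitting $A_1$ into its symmetric and antisymmetric parts.

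Each term thus contributes at least $2c(p-2L-1-c)|A|^2=2c|A|^2$ to (A.14). For $b\ne0$, some $A$ is nonzero because $\Delta$ is invertible. Hence $G(\theta)\succ0$.

*The gain at zero.* For standard Gaussian $z$, invariance, Stein's identity and the inverse Wishart mean give
$$\mathbb E\,DH=\mathbb E\,Hz^T=\frac Ip,\qquad \mathbb E\,HH^T=\frac I{p(p-L-1)}.$$
Since $H(ZK)=H(Z)K^{-1}$ for $K\succ0$, rescaling yields
$$G(0)=\frac{\nu\sigma^2}{\nu+2}\Big(\frac{2c}p-\frac{c^2}{p(p-L-1)}\Big)\mathbb E[\Delta\Omega^{-1}\Delta]=\frac{\nu\sigma^2}{\nu+2}\,\frac{p-2L-2}{p-L-1}\,\mathbb E[\Delta\Omega^{-1}\Delta].$$

Write $\Sigma=I_p\otimes\Sigma_0$. Let $\bar\Gamma$ be the average of the diagonal blocks $\Gamma_{ii}$, and put $\Gamma^\circ=\Gamma-I_p\otimes\bar\Gamma$. By (A.1), $N^2\Delta\Omega^{-1}\Delta$ converges in distribution to $\Sigma^{-1}\Gamma^\circ\Sigma^{-1}\Gamma^\circ\Sigma^{-1}$. Orthogonal invariance gives
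$$\mathbb E[\Gamma^\circ\Sigma^{-1}\Gamma^\circ]=\mathbb E[\Gamma\Sigma^{-1}\Gamma]-I_p\otimes\mathbb E[\bar\Gamma\Sigma_0^{-1}\bar\Gamma].$$
Since the $\Gamma_{ii}$ are i.i.d. and centered, invariance also gives
$$\mathbb E[\Gamma\Sigma^{-1}\Gamma]\succeq I_p\otimes\mathbb E[\Gamma_{11}\Sigma_0^{-1}\Gamma_{11}]=p\,I_p\otimes\mathbb E[\bar\Gamma\Sigma_0^{-1}\bar\Gamma].$$
Fatou's lemma completes the proof. ∎
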